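# The Price of Pairwise Side Information in the Quickest Search for Local Structures

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network of $n=rm$ nodes hides a structure of $m$ nodes, and $p$ of them are to be identified by sequential measurements. Distinct nodes generate independent streams, and the stream of a member may be correlated in time. Side information rules out certain pairs of nodes as joint members. Its amount $R$ is the logarithm of the factor by which it shrinks the set of possible structures. This paper determines the best trade-off between $R$ and the average delay, over all such side information, at two scales. The error probability tends to zero first, then $m\to\infty$ with $p$ proportional to $m$, and then $r\to\infty$. Up to $m$ nats yield no first-order gain. The delay then falls linearly, and the gain becomes unbounded at $m+p$ nats. With $\varphi p\log r$ nats, $0<\varphi<1$, the best gain is a factor of $\varphi p$. Hence a $p$-fold gain costs, to leading order, as much information as naming $p$ members outright.**

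***Index Terms*—Controlled sensing, independent sets, local structure, quickest search, side information.**

## I. Introduction

A search for a small structure in a large network seldom starts from complete ignorance. Two sensors may be too far apart to witness the same event, or two components may be unable to fail together. Heydari and Tajer [1] model such knowledge by listing, for every node, the nodes that may share the structure with it. They seek $p$ of the $m$ members and report that sufficiently restrictive lists reduce the delay by a factor of $p$.

Such lists also disclose part of the answer. We ask how much they *must* disclose in order to produce a given gain. Earlier studies that bear on this question follow two directions.

In the first direction, the prior knowledge is fixed and the search is optimized. This includes sequential design and controlled sensing [2], [3], anomaly search with a known or bounded number of anomalies [4], [5], and adaptive sensing of particular structured classes [6]. Instance-wise delay formulas are available for general combinatorial families [7] and for problems with several correct answers [8]. These results evaluate a given family of hypotheses. They do not say which delays are possible for a family of given size that is defined by pairwise constraints.

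The second direction counts rigid solutions of pairwise constraints. A graph on $rm$ vertices has at most $r^m$ maximal independent sets of size $m$ [9], and independent sets that dominate every other vertex repeatedly are studied in [10]. Random-order arguments [11]–[13] produce the factor $(r/e)^m$ when the vertices are partitioned into $m$ classes in advance and every choice is pinned by the others. Behrend's geometric idea [14] yields graphs with many well-separated cliques of fixed size [15], [16].

We optimize over the side information itself. We adopt the search objective and the side information of [1], and restrict the data model to streams that are independent across nodes. The error probability vanishes first, and $p$ grows in proportion to $m$. There are three results.

1. For large $r$, we find the exact trade-off when the amount of side information is proportional to $m$. Its breakpoints are $m$ and $m+p$ nats. The converse is a counting bound that needs no partition, allows an arbitrary part of the structure to be pinned, and tolerates exceptional nodes.
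2. For every $r$, an amount of $m+2p+\log 3$ nats suffices for a delay that does not grow with $m$.
3. For large $r$, we find the exact trade-off at the scale $p\log r$, except at its single jump. At this scale, pairwise side information is as effective as an arbitrary list of hypotheses.

To our knowledge, neither trade-off has been determined before.

## II. Problem Formulation

### A. Data Model

Let $\mathcal N=\{1,\dots,n\}$ with $n=rm$, where $r,m\ge2$ are integers. An unknown set $\mathcal M\subset\mathcal N$ contains $m$ *members*. The $k$-th measurement of node $i$ returns $X^i_k$, and the streams of distinct nodes are independent. The stream of a non-member is i.i.d. with density $f_0$. The first $k$ measurements of a member have a known joint density $f_1^k$, which has the same null sets as $f_0^{\otimes k}$. Define

$$L^i_k\triangleq\log\frac{f_1^k(X^i_1,\dots,X^i_k)}{\prod_{l\le k}f_0(X^i_l)},\qquad L_0^i\triangleq0 .$$

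For constants $I_0,I_1\in(0,\infty)$, put $\mu_i=I_1$ for members and $\mu_i=-I_0$ for non-members. We assume that for every $\epsilon>0$,

$$\mathbb E\big\{\sup\{k\ge1:\ |L^i_k/k-\mu_i|>\epsilon\}\big\}<\infty, \tag{1}$$

where $\sup\emptyset=0$. This holds, for example, for i.i.d. streams whose log-likelihood ratios have finite variance. We write $\nu\triangleq I_0/I_1$. All logarithms are natural.

### B. Side Information Model

As in [1], each node $i$ comes with a set $\mathcal S_i$ of possible partners. Distinct nodes $i$ and $j$ *conflict* if $j\notin\mathcal S_i$ or $i\notin\mathcal S_j$. A *candidate* is a set of $m$ nodes with no conflicting pair. The family $\mathcal C$ of candidates contains $\mathcal M$. The amount of side information, in nats, is

$$R\triangleq\log\binom nm-\log|\mathcal C| . \tag{2}$$

This is the drop in entropy when a uniformly drawn $m$-set is conditioned on being a candidate.

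### C. Search Objective

A strategy measures one node at a time, adaptively. It stops after $\tau$ measurements and returns a set $\delta$ of $p\le m$ nodes. It is *$\alpha$-reliable* if

$$\mathbb P_{\mathcal M}(\delta\not\subseteq\mathcal M)\le\alpha\qquad\text{for all }\mathcal M\in\mathcal C .$$

The objective is to minimize $\mathbb E_{\mathcal M}\{\tau\}$ as $\alpha\to0$.

## III. Quickest Search Algorithm

### A. Definitions

For $\mathcal M\in\mathcal C$, let $T(\mathcal M)$ be the minimum of $\sum_i t_i$ over all $p$-sets $\delta\subseteq\mathcal M$ and all $t\in[0,\infty)^n$ satisfying

$$I_1\sum_{i\in\mathcal M\setminus\mathcal M'}t_i+I_0\sum_{j\in\mathcal M'\setminus\mathcal M}t_j\ge1\qquad\text{for all }\mathcal M'\in\mathcal C\text{ with }\delta\not\subseteq\mathcal M'. \tag{3}$$

Fix a minimizer $\delta(\mathcal M),t(\mathcal M)$. When each node $i$ has been measured $N_i$ times, the log-likelihood ratio of two candidates is

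$$\Lambda(\mathcal M,\mathcal M')=\sum_{i\in\mathcal M\setminus\mathcal M'}L^i_{N_i}-\sum_{j\in\mathcal M'\setminus\mathcal M}L^j_{N_j}.$$

### B. Dynamic Node Selection

Set $\gamma=\log(|\mathcal C|/\alpha)$ and fix $\epsilon>0$. Sampling has three stages.

1. Measure every node $\lceil\sqrt\gamma\rceil$ times. Let $\hat{\mathcal M}$ be the set of nodes with positive log-likelihood ratio.
2. If $\hat{\mathcal M}\in\mathcal C$, measure each node $i$ another $\lceil(1+\epsilon)\gamma\,t_i(\hat{\mathcal M})\rceil$ times.
3. Measure all nodes cyclically.

### C. Stopping Time and Decision Rule

Stop as soon as some $\mathcal A\in\mathcal C$ satisfies $\Lambda(\mathcal A,\mathcal M')\ge\gamma$ for every candidate $\mathcal M'\not\supseteq\delta(\mathcal A)$. Return $\delta(\mathcal A)$.

## IV. Performance Analysis

The following characterization is of a known type [2], [7], [8]. We prove it for the present model so that the paper is self-contained.

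*Theorem 1:* Let $\mathcal C$ be any nonempty family of $m$-sets. Under (1), all $\alpha$-reliable strategies satisfy

$$\liminf_{\alpha\to0}\frac{\mathbb E_{\mathcal M}\{\tau\}}{|\log\alpha|}\ge T(\mathcal M)\qquad\text{for every }\mathcal M\in\mathcal C .$$

The strategy of Section III is $\alpha$-reliable. If $\epsilon\to0$ slowly enough, it attains this bound for all $\mathcal M\in\mathcal C$ simultaneously.

*Proof:* See Appendix A. ∎

We therefore call $T(\mathcal M)$ the *delay*. Without side information, (3) gives

$$T=\min\{p/I_1,\ (n-m)/I_0\},$$

in agreement with [1]. This equals $p/I_1$ for large $r$. At the other extreme, if the candidates are $r$ disjoint blocks, then $T=1/I_1$ for large $r$. This is the $p$-fold gain, but it leaves only $\log r$ nats of uncertainty about $\mathcal M$.

## V. Gain of Side Information

For a budget of $B\ge0$ nats, define

$$D(B)\triangleq\min_{R\le B}\ \frac1{|\mathcal C|}\sum_{\mathcal M\in\mathcal C}T(\mathcal M),\qquad D_{\max}(B)\triangleq\min_{R\le B}\ \max_{\mathcal M\in\mathcal C}T(\mathcal M).$$

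Both minima range over all pairwise side information, and $D\le D_{\max}$. Throughout, $I_0$ and $I_1$ are fixed, and $p/m\to\beta\in(0,1]$ as $m\to\infty$. We say that $X\to y$ *in the sparse limit* if

$$\lim_{r\to\infty}\limsup_{m\to\infty}|X-y|=0 .$$

### A. A Constant Number of Nats per Member

The first bound shows that no side information makes many candidates quick to verify.

*Theorem 2:* Let $r\ge8$ and $\epsilon_r\triangleq(2\log r+2+\nu)\,r^{-1/3}$. For any pairwise side information and any integer $1\le u\le p$, the fraction of candidates satisfying

$$I_1T(\mathcal M)\le(1-r^{-1/3})(p-u)$$

is at most $(n+1)\exp(R-m-u+\epsilon_rm)$.

*Proof:* See Appendix B. ∎

The next theorem shows that both terms $m$ and $u$ in this exponent are sharp.

*Theorem 3:* For every fixed $\kappa\ge0$, in the sparse limit,

$$\frac{I_1D(\kappa m)}{p}\ \longrightarrow\ \begin{cases}1,&\kappa\le1,\\ 1-(\kappa-1)/\beta,&1\le\kappa\le1+\beta,\\ 0,&\kappa\ge1+\beta .\end{cases} \tag{4}$$

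The same holds for $D_{\max}$.

*Proof:* See Appendix C. ∎

The breakpoints correspond to two obstacles. First, an outside node that conflicts with no member can replace any member. Removing such nodes costs one nat for each of the $m$ members, which is the constant familiar from minimal perfect hashing [17]. Second, an outside node that conflicts with just one member can replace that member. Removing these costs one more nat for each member that is protected.

*Remark 1:* The flat part of (4) is caused by the pairwise form of the side information. A greedy choice gives a list of at least $\binom nm n^{-2d}$ sets, any two of which differ by at least $d$ exchanges. Assigning $t_i=1/(dI_1)$ to every member shows that $T\le m/(dI_1)$. With $d=\lceil\sqrt m\rceil$, an arbitrary list thus achieves an unbounded gain from $o(m)$ nats.

Theorem 3 makes the delay $o(m)$. One more nat per sought member makes it bounded.

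*Theorem 4:* For all $r,m\ge2$ and $1\le p\le m$,

$$D_{\max}(m+2p+\log3)\le 30r^2/I_1 .$$

*Proof:* See Appendix D. ∎

*Remark 2:* In the sparse limit, the least budget for a delay that is bounded in $m$ therefore lies between $m+p$ and $m+2p$, to first order. We do not determine its exact value.

### B. The Cost of a $p$-Fold Gain

A delay that is also bounded in $r$ requires a budget of order $p\log r$.

*Theorem 5:* For every fixed $\varphi>0$ with $\varphi\ne1$, in the sparse limit,

$$I_1D(\varphi\,p\log r)\ \longrightarrow\ \begin{cases}1/\varphi,&\varphi<1,\\ 0,&\varphi>1 .\end{cases} \tag{5}$$

The same holds for $D_{\max}$. Both limits are unchanged if arbitrary families of $m$-sets are allowed as side information.

*Proof:* See Appendix E. ∎

The delay $1/I_1$ sits exactly at the jump in (5). To leading order, any budget that can buy a $p$-fold gain can also make measurements unnecessary. A gain of $p/10$ costs one tenth as much.

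## VI. Conclusion

For streams that are independent across nodes, we have determined how the optimal delay depends on the amount of pairwise side information at two scales, in the sparse limit. At the scale $m$, the pairwise form is costly: gains begin at $m$ nats and become unbounded at $m+p$. At the scale $p\log r$, the pairwise form costs nothing to first order, and the delay is inversely proportional to the budget until it drops to zero. The threshold in Remark 2, the exact trade-offs for fixed $r$, and kernels that couple distinct members remain open.

## Appendix A: Proof of Theorem 1

*Lower bound.* Assume $T(\mathcal M)>0$ and fix $\epsilon\in(0,1/2)$. Put $\ell=|\log\alpha|$ and $t_\alpha=(1-2\epsilon)T(\mathcal M)\ell$. By (1), $L_k^i/k\to\mu_i$ almost surely. Hence the event

$$\Omega=\Big\{\max_i\max_{k\le t_\alpha}|L^i_k-k\mu_i|\le\frac{\epsilon\ell}{2n}\Big\}$$

has probability tending to one under $\mathcal M$.

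Suppose that $\tau\le t_\alpha$ and $\delta\subseteq\mathcal M$. The final counts $N_i$, divided by $(1-\epsilon)\ell$, sum to less than $T(\mathcal M)$. They therefore violate (3) for some candidate $\mathcal M'\not\supseteq\delta$. On $\Omega$, this candidate satisfies $\Lambda(\mathcal M,\mathcal M')\le(1-\epsilon/2)\ell$ at time $\tau$.

For each fixed $\mathcal M'$, a change of measure gives

$$\mathbb P_{\mathcal M}\big(\tau\le t_\alpha,\ \delta\not\subseteq\mathcal M',\ \Lambda(\mathcal M,\mathcal M')\le(1-\epsilon/2)\ell\big)\le e^{(1-\epsilon/2)\ell}\alpha=\alpha^{\epsilon/2}.$$

Thus

$$\mathbb P_{\mathcal M}(\tau\le t_\alpha)\le\alpha+|\mathcal C|\alpha^{\epsilon/2}+\mathbb P_{\mathcal M}(\Omega^c)\to0 .$$

Letting $\epsilon\to0$ proves the bound.

*Reliability.* An error under $\mathcal M$ requires $\Lambda(\mathcal A,\mathcal M)\ge\gamma$ at some time, for some $\mathcal A\in\mathcal C$. The process $e^{\Lambda(\mathcal A,\mathcal M)}$ is a nonnegative martingale with mean one. The maximal inequality and a union bound limit the error probability to $|\mathcal C|e^{-\gamma}=\alpha$.

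*Delay.* By (1), there is a random $\sigma$ with finite mean such that $L^i_k/\mu_i\ge k/(1+\epsilon)$ for all $i$ and all $k>\sigma$.

If $\sigma<\sqrt\gamma$, then Stage 1 yields $\hat{\mathcal M}=\mathcal M$. By (3), the search stops no later than the end of Stage 2, so

$$\tau\le(1+\epsilon)\gamma T(\mathcal M)+n(\sqrt\gamma+2).$$

In every case, the search has stopped once all counts exceed $\sigma+(1+\epsilon)\gamma/\min(I_0,I_1)$. Thus $\tau=O(\gamma+\sigma)$, and the event $\{\sigma\ge\sqrt\gamma\}$ contributes $o(\gamma)$ to the mean. A diagonal choice of $\epsilon$ completes the proof. ∎

## Appendix B: Proof of Theorem 2

For a candidate $\mathcal M$, define weights $w_i=I_1t_i(\mathcal M)$ on its members and $w_j=I_0t_j(\mathcal M)$ elsewhere. Write $w(A)=\sum_{i\in A}w_i$. If $I_1T(\mathcal M)\le s$, then

$$w(\mathcal M)\le s,\qquad w(\mathcal N\setminus\mathcal M)\le\nu s,\qquad w(\mathcal M\,\triangle\,\mathcal M')\ge1 \tag{6}$$

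for every candidate $\mathcal M'\not\supseteq\delta(\mathcal M)$.

Call a candidate $\mathcal M$ *$(u,b)$-rigid* if it has a subset $U$ of size $u$ with the following property. Apart from at most $b$ exceptions, every node outside $\mathcal M$ conflicts with a node of $\mathcal M\setminus U$ or with two nodes of $U$.

*Lemma 1:* For $0<\eta\le1/2$, the number of $(u,b)$-rigid candidates is at most

$$\exp\Big(m\log r-u+6m\eta\log\frac1\eta+\frac{m+b}{\eta r}\Big). \tag{7}$$

*Proof:* As in the coding argument of [12], we show that a single random procedure outputs each rigid candidate with substantial probability.

Give the nodes independent exponential clocks $x_i$ with mean one, and put $\ell=1/(\eta r)$. Scan the nodes with $x_i\le\ell$ in increasing order of their clocks. Keep a node if it conflicts with no node already kept.

Fix a rigid candidate $\mathcal M$ and its set $U$. For each $j\notin\mathcal M$, make a fixed choice of $z_j$ as follows:

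- If $j$ conflicts with some $i\in\mathcal M\setminus U$, let $z_j=x_i$.
- Otherwise, if $j$ conflicts with distinct $i,i'\in U$, let $z_j=\min(x_i,x_{i'})$.
- Otherwise, let $z_j=\ell$. There are at most $b$ such nodes.

Suppose that $x_i\le\ell$ for all $i\in\mathcal M$ and $x_j>z_j$ for all $j\notin\mathcal M$. By induction along the scan, every member is kept and every scanned non-member is rejected. Therefore

$$\mathbb P(\text{output}=\mathcal M)\ge\int_{[0,\ell]^{\mathcal M}}e^{-V(x)}\,dx,\qquad V(x)\triangleq\sum_{i\in\mathcal M}x_i+\sum_{j\notin\mathcal M}z_j .$$

For any density $g$ supported in this cube, Jensen's inequality gives

$$\log\mathbb P(\text{output}=\mathcal M)\ge-\mathbb E_g\{\log g\}-\mathbb E_g\{V\}. \tag{8}$$

Let the $y_i$ be independent and uniform on $[\eta,1]$. Take $g$ to be the density of

$$x_i=\frac1r\log\frac1{y_i}\quad(i\in\mathcal M\setminus U),\qquad x_i=\frac1r\Big(\frac1{y_i}-1\Big)\quad(i\in U).$$

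All these values lie in $[0,\ell]$. Their marginal densities are $ry_i/(1-\eta)$ and $ry_i^2/(1-\eta)$, respectively. Hence

$$-\mathbb E_g\{\log g\}=-m\log r+m\log(1-\eta)+(m+u)a, \tag{9}$$

where

$$a\triangleq\mathbb E\Big\{\log\frac1{y_i}\Big\}=1-\frac{\eta\log(1/\eta)}{1-\eta}.$$

In the first case above, $\mathbb E_g\{z_j\}=a/r\le1/r$. In the second case, comparison with uniform variables on $[0,1]$ gives $\mathbb E\{1/\max(y_i,y_{i'})\}\le2$, so again $\mathbb E_g\{z_j\}\le1/r$. Since $n/r=m$,

$$\mathbb E_g\{V\}\le m+(m+b)\ell . \tag{10}$$

For $\eta\le1/2$, each of $1-a$ and $-\log(1-\eta)$ is at most $2\eta\log(1/\eta)$. Since $u\le m$, (8)–(10) show that $\mathcal M$ is output with probability at least the reciprocal of (7). These probabilities sum to at most one. ∎

Now set $\eta=r^{-1/3}$ and $s=(1-\eta)(p-u)$. We claim that every candidate with $I_1T(\mathcal M)\le s$ is $(u,\nu m/\eta)$-rigid.

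By (6), at most $p-u$ members have weight at least $1-\eta$. We may therefore choose $U\subseteq\delta(\mathcal M)$ consisting of $u$ nodes of weight less than $1-\eta$. Also, at most $\nu m/\eta$ outside nodes have weight greater than $\eta$. Declare these exceptional.

Suppose that a non-exceptional outside node $j$ conflicts with no node of $\mathcal M\setminus U$ and with at most one node of $U$. Let $i$ be that node, or any node of $U$ if there is none. Replacing $i$ by $j$ produces a candidate that does not contain $\delta(\mathcal M)$. But $w_i+w_j<1$, which contradicts (6). This proves the claim.

By Lemma 1, the number of candidates with $I_1T\le s$ is at most

$$\exp\Big(m\log r-u+m\big[2r^{-1/3}\log r+r^{-2/3}+\nu r^{-1/3}\big]\Big).$$

The entropy bound for binomial coefficients and the inequality $\log\frac r{r-1}\ge\frac1r$ give

$$\log|\mathcal C|=\log\binom nm-R\ \ge\ m\log r+m-\frac mr-\log(n+1)-R .$$

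Dividing the count by $|\mathcal C|$ proves the theorem. ∎

## Appendix C: Proof of Theorem 3

*Lower bound.* Suppose that $(\kappa-1)^++2\epsilon_r<\beta$, and let $u=\lceil((\kappa-1)^++2\epsilon_r)m\rceil$. Then $1\le u\le p$ for large $m$. If $R\le\kappa m$, the fraction in Theorem 2 is at most $(n+1)e^{-\epsilon_rm}$, which tends to zero. Consequently, for all $r\ge8$,

$$\liminf_{m\to\infty}\frac{I_1D(\kappa m)}m\ge(1-r^{-1/3})\big(\beta-(\kappa-1)^+-2\epsilon_r\big)^+ .$$

Letting $r\to\infty$ gives the lower bound in (4).

*Upper bound.* All our constructions use the following reduction. Write $[r]=\{1,\dots,r\}$. A *pairwise code* is a nonempty set $W\subseteq[r]^p$ consisting of all words that satisfy a list of constraints, each involving at most two positions.

*Lemma 2:* Let $W$ be a pairwise code. Let $a_1,\dots,a_p\ge0$ satisfy $\sum_{i:v_i\ne v'_i}a_i\ge1$ for all distinct $v,v'\in W$. Then there is pairwise side information with

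$$R\le m+\log\frac{r^p}{|W|},\qquad \max_{\mathcal M\in\mathcal C}I_1T(\mathcal M)\le\sum_{i=1}^pa_i .$$

*Proof:* Split $\mathcal N$ into $m$ classes of $r$ nodes, and let all pairs within a class conflict. Every candidate then has exactly one node in each class. Identify each class with $[r]$, and impose the constraints of $W$ on the first $p$ classes as conflicts. A forbidden single symbol is made to conflict with every other node.

The candidates are then $W\times[r]^{m-p}$, and $\binom nm\le(er)^m$ gives the bound on $R$. For any candidate, let $\delta$ consist of its nodes in the first $p$ classes. Assign $a_i/I_1$ to its node in class $i\le p$, and zero to all other nodes. This satisfies (3). ∎

For $\kappa<1$, use no side information, so that $T\le p/I_1$.

For $\kappa\ge1$, fix an integer $g\ge2$. Finite $r$-regular graphs of arbitrarily large girth exist [18]. Taking a bipartite double cover gives an $r$-regular bipartite graph of girth at least $2g$, with $b$ vertices on each side. The permanent of a doubly stochastic $b\times b$ matrix is at least $b!/b^b$ [19]. This graph therefore has at least $(r/e)^b$ perfect matchings.

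Let $u$ be the largest multiple of $b$ not exceeding $\min\{p,(\kappa-1)m\}$, and take $u/b$ disjoint copies of the graph. The first $u$ positions of the code are the left vertices, and the symbols at a position are its $r$ edges. Forbid any two edges with a common right endpoint. Leave the other $p-u$ positions unconstrained. Then $|W|\ge r^pe^{-u}$.

Two distinct perfect matchings differ along a cycle, and hence in at least $g$ positions. Apply Lemma 2 with $a_i=1/g$ for $i\le u$ and $a_i=1$ otherwise. It gives $R\le m+u\le\kappa m$ and

$$I_1D_{\max}(\kappa m)\le p-u+u/g .$$

Letting $m\to\infty$ and then $g\to\infty$ gives the upper bound in (4), for every $r$. ∎

## Appendix D: Proof of Theorem 4

A labeling $\lambda$ assigns two labels in $[p]$ to each of the $rp$ position–symbol pairs. Let $W_\lambda$ consist of the words whose first labels are all distinct and whose second labels are all distinct. These are pairwise constraints. Under the uniform law $\mathbb Q$ on labelings,

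$$Z\triangleq\mathbb E_{\mathbb Q}\{|W_\lambda|\}=r^p\,(p!/p^p)^2\ge r^pe^{-2p}.$$

We use the standard planting argument (see, e.g., [20]). Draw $\lambda$ from the law $\mathbb P(\lambda)=\mathbb Q(\lambda)|W_\lambda|/Z$. Then

$$\mathbb P(|W_\lambda|<Z/3)\le1/3 . \tag{11}$$

Equivalently, $\mathbb P$ chooses a uniform word, labels its $p$ symbols by two independent uniform permutations, and draws all other labels independently and uniformly.

Suppose that two words of $W_\lambda$ differ in exactly $k$ positions. Their common symbols use $p-k$ of the first labels. The $2k$ symbols at which they differ must therefore have first labels in the remaining $k$-set. The same holds for the second labels.

Given the planted word, any $2k$ specified symbols have first labels in a specified $k$-set with probability at most $(k/p)^{2k}$. Indeed, sampling without replacement only lowers this probability. The second labels are conditionally independent of the first. Thus the probability that two words of $W_\lambda$ are at distance $k$ is at most

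$$\binom pk\Big(\frac{r^2}2\Big)^k\left[\binom pk\Big(\frac kp\Big)^{2k}\right]^2\le\Big(\frac{e^3r^2k}{2p}\Big)^k .$$

The sum over $1\le k\le p/(30r^2)$ is at most $\sum_{k\ge1}(e^3/60)^k<2/3$.

Together with (11), this yields a labeling with $|W_\lambda|\ge Z/3$ in which distinct words differ in more than $p/(30r^2)$ positions. Lemma 2 with $a_i=30r^2/p$ completes the proof. ∎

## Appendix E: Proof of Theorem 5

### A. Lower Bound

The next lemma combines a Singleton-type bound with the popular-element induction of Erdős and Rado [21].

*Lemma 3:* Let $\mathcal C$ be any nonempty family of $m$-sets. Let $s,\eta>0$ and an integer $1\le k\le p$ satisfy $ks/p\le1-\eta$. Put $c=\nu s/\eta$. The fraction of sets in $\mathcal C$ with $I_1T\le s$ is at most

$$e^R\Big(\frac{1+c}{r-1}\Big)^k .$$

*Proof:* For each such $\mathcal M$, let $K(\mathcal M)$ consist of the $k$ lightest nodes of $\delta(\mathcal M)$ under the weights in (6). Their total weight is at most $ks/p\le1-\eta$. Group these candidates according to $\mathcal M\setminus K(\mathcal M)$.

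Let $\mathcal M\ne\mathcal M'$ lie in the same group. Then $\mathcal M\setminus\mathcal M'$ is a nonempty subset of $K(\mathcal M)$, so $\mathcal M'\not\supseteq\delta(\mathcal M)$. By (6), the weights of $\mathcal M$ satisfy

$$w(\mathcal M'\setminus\mathcal M)\ge\eta. \tag{12}$$

We claim that a subfamily of one group whose sets share $m-l$ nodes has size at most $(1+c)^l$. This is clear for $l=0$.

For $l\ge1$, let the subfamily have size $N\ge2$, and fix $\mathcal M$ in it. Sum (12) over the other $N-1$ sets. The total weight outside $\mathcal M$ is at most $\nu s$, so some $j\notin\mathcal M$ belongs to at least $(N-1)/c$ of these sets. Those sets share $m-l+1$ nodes. By induction,

$$N\le1+c(1+c)^{l-1}\le(1+c)^l .$$

Each group therefore has at most $(1+c)^k$ sets. The number of groups is at most $\binom n{m-k}\le\binom nm(r-1)^{-k}$. The lemma follows from (2). ∎

Let $\varphi<1$ and $0<s<1/\varphi$. Choose $\theta$ with $\varphi<\theta<\min\{1,1/s\}$, and choose $\eta>0$ with $\theta s<1-\eta$. For large $p$, Lemma 3 applies with $k=\lceil\theta p\rceil$. The constant $c$ does not depend on $r$.

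Hence, for all large $r$ and all $R\le\varphi p\log r$, the fraction of candidates with $I_1T\le s$ tends to zero as $m\to\infty$. Letting $s\uparrow1/\varphi$ proves the lower bound in (5), for arbitrary families.

### B. Upper Bound

If $\varphi>1$, apply Lemma 2 to a code with one word, taking all $a_i=0$. Then $T=0$ and $R\le m+p\log r$. This is within the budget for large $r$ and $m$.

Now let $\varphi<1$. Fix $0<x<\varphi$, and fix $\xi>0$ with $2\xi\le x$ and $x+2\xi<\varphi$. We first construct sparse linear checks, in the manner of Gallager [22].

*Lemma 4:* There are integers $k$ and $Q$, depending only on $\xi$, with the following property. For every $p$, there is a matrix $A$ with $p$ columns and $h\le(x+2\xi)p+1$ rows such that:

- all entries lie in $\{0,\dots,Q-1\}$;
- each row has at most $k$ nonzero entries;
- every nonzero integer vector in $\ker A$ has more than $xp$ nonzero coordinates.

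*Proof:* Choose a prime $Q>4^{1/\xi}$, and choose $k$ with $(1-\xi)^k\le1/Q$. Draw $\lceil(x+\xi)p\rceil\le p$ independent rows over $\mathbb F_Q$. Each row is a sum of $k$ independently and uniformly chosen unit vectors, with independent uniform coefficients.

A vector of Hamming weight at least $\xi p$ is orthogonal to one such row with probability at most $(1-\xi)^k+1/Q\le2/Q$. There are at most $2^pQ^{xp}$ vectors of weight at most $xp$. The expected number of kernel vectors with weight in $[\xi p,xp]$ is therefore at most $4^pQ^{-\xi p}<1$. Fix rows for which there are none.

Since $2\xi\le x$, the kernel vectors of weight less than $\xi p$ form a subspace $E$. Choose a set $J$ of coordinates on which the restriction $E\to\mathbb F_Q^J$ is bijective. Some vector of $E$ equals one throughout $J$, so $|J|<\xi p$. Append the unit rows indexed by $J$. The kernel now contains no nonzero vector of weight at most $xp$.

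Finally, regard the entries as integers. A nonzero integer kernel vector, divided by the greatest common divisor of its coordinates, reduces to a nonzero kernel vector modulo $Q$. It must therefore have more than $xp$ nonzero coordinates. ∎

These checks involve up to $k$ positions. We enforce them with pairwise constraints by fixing inner products, following the geometric idea of [14]–[16].

Let $r$ be large, and set

$$d=\lfloor\sqrt{\log r}\rfloor,\qquad L=\lfloor r^{1/d}\rfloor .$$

At each position, identify $L^d$ of the symbols with the vectors in $[L]^d$, and forbid the remaining symbols. For a word $v=(v_1,\dots,v_p)$ and each row $l$ of $A$, record:

1. the vector $b_l=\sum_iA_{li}v_i$;
2. the numbers $\langle v_i,v_j\rangle$ and $\langle v_i,b_l\rangle$ for all $i,j$ in the support of the row, including $i=j$.

Each row has at most

$$F\triangleq(kQL)^d\,(dkQL^2)^{k^2+k}$$

possible records. Some complete record is therefore shared by at least $L^{dp}/F^h$ words. Fix this record, and with it the vectors $b_l$.

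Let $W$ consist of all words whose inner products in item 2, computed with these fixed $b_l$, take the recorded values. Each condition involves at most two positions, so $W$ is a pairwise code. Moreover, $|W|\ge L^{dp}/F^h$.

For $v\in W$, the quantity

$$\Big\|\sum_iA_{li}v_i-b_l\Big\|^2=\sum_{i,j}A_{li}A_{lj}\langle v_i,v_j\rangle-2\sum_iA_{li}\langle v_i,b_l\rangle+\|b_l\|^2$$

is determined by the record. It vanishes for the words that produced the record, so it vanishes throughout $W$.

For distinct $v,v'\in W$, each of the $d$ coordinates of $v-v'$ thus gives an integer vector in $\ker A$, and at least one of these vectors is nonzero. By Lemma 4, $v$ and $v'$ differ in more than $xp$ positions. Lemma 2 with $a_i=1/(xp)$ gives $I_1T(\mathcal M)\le1/x$ for every candidate.

It remains to check the budget. Both $d\log L$ and $\log F$ equal $\log r+O(\sqrt{\log r})$, with constants depending only on $\xi$. Lemma 2 therefore gives

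$$R\le m+\big((x+2\xi)p+1\big)\log r+O\big(p\sqrt{\log r}\big).$$

Since $x+2\xi<\varphi$ and $m/p\to1/\beta$, this is at most $\varphi p\log r$ for large $r$ and $m$. Letting $x\uparrow\varphi$ completes the proof. ∎
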